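# The Price of Free Admission in Two-stage Ad Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage ad auction shortlists $k$ of $n$ advertisers and runs a second-price auction among them. A place on the shortlist is scarce, but nobody is charged for it. We ask how much welfare such a system can deliver. If it must be truthful, the best worst-case ratio is exactly $k/n$, the ratio of a random shortlist. If advertisers may overbid to gain admission, the dependence on $n$ can disappear. When click-through rates share a common shape, however heavy-tailed, ranking by bid times score obtains a $\frac12(1+1/\sqrt k)$ fraction of the optimum in every pure Nash equilibrium, and this is tight for every $k$. With independent private values, every Bayes–Nash equilibrium without underbidding obtains an absolute constant fraction, which tends to the optimal value $1/2$ as $k$ grows. For unknown, heterogeneous distributions with monotone hazard rate, explore-then-commit has $O(T^{2/3})$ approximation regret at equilibrium, with a ratio that also tends to $1/2$.

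**KEYWORDS:** Mechanism Design, Price of Anarchy, Multi-Armed Bandit, Online Advertising

## 1 INTRODUCTION

An advertising platform cannot afford to run its best click-through-rate (CTR) model on every ad. It therefore ranks ads by bid times a cheap score, keeps the top $k$, and auctions the impression among the survivors using accurate CTRs [15].

Goel et al. [6] gave a score for which this procedure is an $\frac{e-1}{2e}$-approximation. The allocation is monotone, so Myerson's payments [11] make it truthful. Those payments charge the winner at least the smallest bid that would have put her on the shortlist. Li et al. [9] studied how to learn the shortlist over $T$ rounds. In their model the winner pays only the second price *within* the shortlist. We call this rule *free admission*.

The difference matters. Take $k=2$, three advertisers with CTRs uniform on $[0,1]$, and values $(1,1,0.9)$. The third earns nothing if she is truthful. By bidding slightly above $1$ she is admitted, and earns about $0.9\cdot\frac13-\frac16>0$ per round. Thus the oracle in [9, Lemma 3] is not truthful under the payments specified there.

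In this work we ask what a platform can achieve when it controls the shortlist but leaves the payments alone. We first show that no other oracle repairs the example: truthfulness forces the worst-case ratio down to $k/n$.

We then keep the ranking rule and let advertisers overbid. Inflated bids raise the second prices, so the advertisers end up charging each other for admission. The same bids also distort the choice of winner. We measure this distortion exactly in pure equilibria, and asymptotically exactly under private information.

Our contributions are as follows.

- **Truthful mechanisms.** The optimal worst-case ratio under free admission is $k/n$. For fixed $k$, the ratio is $O(1/n)$ for *every* common CTR distribution that is not a point mass (Theorem 1).
- **Pure equilibria.** For CTRs with a common shape, the price of anarchy is exactly $2\sqrt k/(\sqrt k+1)$ (Theorem 2).
- **Bayes–Nash equilibria.** In the same setting, without underbidding, the price of anarchy is at most $33$ for all $k$ and at most $2+O(\sqrt{\ln k/k})$. The limit $2$ is tight (Theorem 3). The proof rests on a decoupling inequality for second prices.
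- **Learning.** For heterogeneous distributions with monotone hazard rate, explore-then-commit has $O(T^{2/3})$ $\alpha$-approximation regret at equilibrium, where $\alpha=1/(2+18/\ln k)$ (Theorem 4).

## 2 MODEL AND PRELIMINARIES

There are $n>k\ge2$ advertisers, with values per click $v_i\in(0,V]$. They submit bids $b_i\ge0$ once. The CTRs $c_{it}\sim D_i$ lie in $[0,1]$ and are independent across advertisers and rounds. Before round $t$, a mechanism chooses a shortlist $K_t$ with $|K_t|\le k$, using the bids, its past observations and its random coins. It then observes $c_{it}$ for $i\in K_t$.

**Definition 1 (Free admission).** *The effective bid of $i\in K_t$ is $b_ic_{it}$, and the highest effective bid wins. The price $\Pi_t$ is the second-highest effective bid, or $0$ if there is none. The winner pays $\Pi_t/c_{it}$ per click, so her utility in that round is $v_ic_{it}-\Pi_t$. There are no other payments.*

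Ties in either stage favor the lower index. Li et al. write the winner's utility as $v_i-\Pi_t/c_{it}$. We weight it by clicks, so that utilities and revenue add up to welfare. Remark 1 covers their convention.

We write $W$ for expected welfare at the *true* values, $\mathrm{Rev}$ for expected revenue, and $U=W-\mathrm{Rev}$ for total expected utility. The per-round benchmark is
$$\mathrm{OPT}=\max_{|K|\le k}\mathbb E\Big[\max_{i\in K}v_ic_i\Big],$$
averaged over the values when they are random. Over $T$ rounds, the $\alpha$-approximation regret is $\alpha T\cdot\mathrm{OPT}-W$.

**Definition 2.** *A mechanism is stochastically truthful if, whatever the others bid, bidding $v_i$ maximizes $i$'s utility in expectation over the CTRs and the coins.*

This is weaker than ex-post truthfulness, which asks the same for every realization of the CTRs.

**Definition 3.** *A scoring rule assigns each advertiser a score $\phi_i=\phi(D_i)>0$ and shortlists the $k$ largest $b_i\phi_i$.*

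**Definition 4.** *In a Bayes–Nash equilibrium the pairs $(v_i,b_i)$ are independent across advertisers, and almost surely $b_i$ maximizes $i$'s expected utility given $v_i$. We denote this maximum by $u_i(v_i)\ge0$. There is no underbidding if $b_i\ge v_i$ almost surely.*

Under a scoring rule, an admitted advertiser faces the $k-1$ highest-ranked others, whatever she bids. Underbidding is therefore weakly dominated by truthful bidding.

## 3 IMPOSSIBILITY RESULT

This section shows that a truthful mechanism can hardly favor even an advertiser whose value dwarfs all the others.

**Theorem 1.** *Let every $D_i$ equal a distribution $F$ that is not a point mass. There is a finite $\Gamma=\Gamma(F,k)$ such that every stochastically truthful mechanism with free admission, even one that knows $F$, satisfies*
$$\inf_{\mathbf v}\frac{W}{T\cdot\mathrm{OPT}}\le\Gamma\,\frac kn .$$
*Moreover, $\inf_F\Gamma=1$. The optimal worst-case ratio is exactly $k/n$, and the worst-case $\alpha$-approximation regret is $\Omega(T)$ for every $\alpha>k/n$.*

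*Proof.* Let $\xi_1,\dots,\xi_k\sim F$ be independent, with mean $\mu$. For $v\ge1$ and $1\le j\le k$, define
$$\rho_j(v)=\mathbb E\Big[\Big(\xi_1-\frac1v\max_{2\le l\le j}\xi_l\Big)^+\Big],\qquad \Gamma=\prod_{j=1}^k\frac{\mu}{\rho_j(1)},$$
where an empty maximum is $0$. Each $\rho_j$ is Lipschitz and nondecreasing, and $\mu=\rho_1\ge\dots\ge\rho_k$. Since $F$ is not a point mass, $\rho_k(1)>0$.

Fix $B>1$ and measure money in units of $V/B$. When everybody bids $1$, some advertiser $i$ is admitted in at most a $k/n$ expected fraction of rounds. Keep the other bids at $1$. Let $q_K(b)$ be the expected fraction of rounds with shortlist $K$ when $i$ bids $b$, and let $x_K(b)$ be her expected clicks in one auction within $K$. All sums over $K$ below range over $K\ni i$.

The shortlist $K_t$ is independent of the CTRs of round $t$. So her truthful utility per round is
$$Y(v)=\sum_K q_K(v)\,v\rho_{|K|}(v),\qquad Y(1)\le k\mu/n .$$
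By truthfulness, $Y$ is a maximum of affine functions of $v$ with slopes in $[0,\mu]$, and $\sum_Kq_K(v)x_K(v)$ is a subgradient at $v$. The second-price auction within a fixed $K$ is also truthful, so $x_K(v)$ is a subgradient of $v\rho_{|K|}(v)$. Hence, almost everywhere on $[1,B]$,
$$\Big(\frac{Y(v)}v\Big)'=\sum_Kq_K(v)\rho'_{|K|}(v)\le\frac{Y(v)}v\sum_{j=1}^k\frac{\rho_j'(v)}{\rho_j(v)} .$$
It follows that $Y(v)/\big(v\prod_j\rho_j(v)\big)$ is nonincreasing. With $q=\sum_Kq_K(B)$,
$$q\,\rho_k(B)\le\frac{Y(B)}B\le\frac{k\mu}n\prod_{j=1}^k\frac{\rho_j(B)}{\rho_j(1)},$$
so $q\le\Gamma k/n$.

When $v_i=B$ and the other values are $1$, welfare per round is at most $qB\mu+1$, whereas $\mathrm{OPT}\ge B\mu$. The ratio is thus at most $\Gamma k/n+1/(B\mu)$. Here $B$ is arbitrary and need not depend on $T$.

For $F=\mathrm{Bernoulli}(p)$ we have $\Gamma=(1-p)^{-k(k-1)/2}$, which tends to $1$ as $p\to0$. Conversely, a uniformly random shortlist is truthful and contains the maximizer of $v_ic_{it}$ with probability $k/n$. □

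**Remark 1.** For the unweighted utility of [9], assume that $F$ has no atom at $0$. Set $\rho_j(v)=\mathbb E[(1-\max_{2\le l\le j}\xi_l/(v\xi_1))^+]$ and $\Gamma=\prod_j1/\rho_j(1)$. The same proof gives the bound $\Gamma k/n$. Under either convention, then, no oracle satisfying [9, Definition 7] has a ratio bounded below independently of $n$. The second algorithm of [9] remains truthful, because it selects using prior estimates of the values and ignores the bids.

## 4 WELFARE AT EQUILIBRIUM

We now analyze scoring rules with strategic advertisers. Some assumption on the distributions is needed, as the following proposition shows. Its proof is in Appendix A.

**Proposition 1.** *Let $n=3$ and $k=2$, with uncapped bids. For every scoring rule, $W/\mathrm{OPT}$ can be arbitrarily small in a pure Nash equilibrium without underbidding.*

Our main assumption is that the first-stage estimate is correct up to i.i.d. multiplicative noise.

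**Definition 5 (Common shape).** *The CTRs have a common shape if $c_i=s_i\xi_i$, where $s_i\in(0,1]$ and the $\xi_i$ are i.i.d. with a CDF that increases continuously and strictly from $0$ to $1$ on $[0,1]$.*

There is no tail condition, so almost all of $\mu=\mathbb E\xi_i$ may come from arbitrarily rare events.

In Sections 4.1 and 4.2 the CTRs have a common shape, bids are uncapped, and the scores are known and proportional to $s_i$. Both the mean CTR and the score of [6] qualify. All rounds are then identical, so we take $T=1$. Replacing $(v_i,b_i)$ by $(s_iv_i,s_ib_i)$, we may assume $s_i=1$. The rule now admits the $k$ highest bids, and the optimal shortlist consists of the $k$ highest values. Myerson's payments would achieve $\mathrm{OPT}$ here, so any loss is due to free admission.

An admitted advertiser whose highest opposing effective bid is $y$ earns
$$h(v,b,\xi,y)=(v\xi-y)\,\mathbb I[b\xi>y].$$
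Against positive bids, $y/\xi$ is atomless with support $[0,\infty)$. Her expected clicks are therefore strictly increasing in $b$. Her expected utility is continuous in $b$, strictly increasing on $[0,v]$, and strictly decreasing on $[v,\infty)$.

### 4.1 Pure Nash Equilibria

**Theorem 2.** *Every pure Nash equilibrium satisfies*
$$W\ge\frac12\Big(1+\frac1{\sqrt k}\Big)\mathrm{OPT}.$$
*For every $n>k\ge2$, no larger constant holds for all shapes. An equilibrium exists if ties favor higher values.*

*Proof.* We prove the inequality here. Existence and tightness are proved in Appendix A.

All bids in the shortlist $K$ are positive, since otherwise an excluded advertiser could enter truthfully and profit. Let $\theta$ be the highest excluded bid. A member $j$ keeps her seat with any bid above $\theta$, so the shape of her utility forces $b_j=\max(v_j,\theta)$.

Let the lowest-ranked member have expected clicks $x>0$ and expected payment $\pi$. An excluded advertiser can take this member's place by bidding slightly more, so every excluded value is at most $\pi/x$. Members with the lowest bid all have the same $x$ and $\pi$ and nonnegative utility, so their values are at least $\pi/x$. Members with higher bids are truthful, so their values are higher still. Hence $\mathrm{OPT}=\mathbb E\max_{j\in K}v_j\xi_j$.

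Let $a\in K$ have the highest value. She has the highest bid, and also the highest ratio $\lambda=v_a/b_a\le1$ in $K$. Put
$$t_j=\frac{v_j}{\lambda b_j}\in(0,1],\qquad z_j=\mathbb E\big[b_j\xi_j\,\mathbb I[j\text{ wins}]\big],$$
so that $W=\lambda\sum_{j\in K}t_jz_j$. If $j$ wins, exchanging $\xi_j$ and $\xi_a$ makes $a$ win with an effective bid at least as large. Thus $z_j\le z_a$.

Suppose that $j$ wins at price $\Pi$. Her realized value is at least $\lambda t_j\Pi$, and that of any other member is at most $\lambda\Pi$. Her utility is nonnegative in expectation, so $\mathbb E[\Pi\,\mathbb I[j\text{ wins}]]\le\lambda t_jz_j\le t_jz_j$. Therefore
$$\mathrm{OPT}-W\le\lambda\sum_{j\in K}t_j(1-t_j)z_j .$$
Let $\gamma=\frac{\sqrt k-1}{\sqrt k+1}$. For all $t$ we have $t(1-t)-\gamma t\le(1-\gamma)^2/4=\gamma/(k-1)$. Since $t_a=1$,
$$\mathrm{OPT}-(1+\gamma)W\le\lambda\gamma\Big(\frac1{k-1}\sum_{j\in K\setminus a}z_j-z_a\Big)\le0 .$$
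Finally, $1/(1+\gamma)=\frac12(1+1/\sqrt k)$. □

### 4.2 Bayes–Nash Equilibria

With private values, an excluded advertiser does not know which bid to copy, and the shortlist need not contain the highest values. For large $k$, this costs almost nothing in the worst case.

**Theorem 3.** *There is an absolute constant $C$ such that, for every shape and all independent value distributions, every Bayes–Nash equilibrium without underbidding satisfies*
$$W\ge\max\Big\{\frac1{33},\ \frac12-C\sqrt{\frac{\ln k}k}\Big\}\,\mathrm{OPT}.$$

The tight examples for Theorem 2 have no underbidding, so the limit $1/2$ cannot be improved. We use three lemmas.

**Lemma 1 (Harris [7]).** *Let $f,g$ be nonnegative functions of independent real random variables. If both are coordinatewise nondecreasing, or both nonincreasing, then $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$. If they are monotone in opposite directions, the inequality is reversed.*

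**Lemma 2.** *Let $S$ be a fixed collection of positive bids, $m$ of which are at least $\beta>0$. Let $M\ge P$ be its two highest effective bids, taken to be zero if absent, and put $r(S)=\mathbb EP$. Let $\zeta,\zeta'$ be fresh draws of the shape.*

*(a) The quantity $g(S)=\mathbb E\big[\min(\beta\zeta,M)\,\mathbb I[\beta\zeta>P]\big]$ is at most $2r(S\cup\{\beta\})/(m+1)$. If $m\ge2$, it is also at most $2r(S)/(m-1)$.*

*(b) If $m\ge2$, then $\mathbb E\big[\beta\min(\zeta,\zeta')\,\mathbb I[\beta\min(\zeta,\zeta')>M]\big]\le r(S)/\binom m2$.*

**Lemma 3 (Decoupling).** *Let $X_1,\dots,X_n\ge0$ be independent, with no atoms except at $0$, and let $X'$ be an independent copy of $X$. Let $P$ be the second-largest entry of $X$, and let $M_i=\max_{j\ne i}X_j$. For $y\ge 0$ define*
$$\Phi(y)=\sum_iM_i\,\mathbb I[y_i>M_i]+\max_i\,y_i\,\mathbb I[y_i\le M_i].$$
*Then $\Phi$ is nondecreasing in $y$, and $\mathbb E\,\Phi(X')\le2\,\mathbb EP$.*

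Lemma 2 says that a low bidder has little effect on a large auction. In Lemma 3, each entry of $y$ challenges the auction separately. The function $\Phi$ adds the payments of all successful challengers to the largest unsuccessful effective bid. Both lemmas, and the bound $1/33$, are proved in Appendix A.

*Proof of the asymptotic bound in Theorem 3.* By the choice of $C$, we may assume that $k$ exceeds a large absolute constant. All implied constants are absolute. Put $\Delta=4\sqrt{k\ln k}\le k/4$, $\varepsilon=\Delta/k$ and $\delta=k^{-3}$.

**Step 1: an auction with independent admissions.** Choose $\beta>0$ and $i_0$ so that the size $m$ of
$$A=\{i:\ b_i>\beta,\text{ or }b_i=\beta\text{ and }i\le i_0\}$$
has mean in $[k-\Delta-1,\,k-\Delta]$. This is possible because increasing $i_0$ by one raises the mean by at most one. Memberships are independent, and members of $A$ outrank everybody else. Let $\mathcal L=\{m\le k-2\Delta\}$. Chernoff's bound gives $\Pr[\mathcal L]\le\delta$ and $\Pr[m\ge k-2]\le\delta$.

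Set $X_i=b_i\xi_i\,\mathbb I[i\in A]$ and $M=\max_iX_i$. Define $M_i$ and $P$ as in Lemma 3, and let $R=\mathbb EP$. Comparing each pair of bids with the two highest bids shows that $R\le\binom n2\mathrm{Rev}$, which is finite because $\mathrm{Rev}\le W$.

For $x>0$, split the event $\{P>x\}$ according to the two smallest indices with $X_i>x$. Conditioning on one part leaves the other advertisers independent, and does not raise their probabilities of being in $A$. Hence $\Pr[m\ge k\mid P>x]\le\Pr[m\ge k-2]\le\delta$. Integrating over $x$, and using $P\le\Pi$ when $m\le k$, we obtain
$$\mathbb E\big[P\,\mathbb I[m\ge k]\big]\le\delta R,\qquad(1-\delta)R\le\mathrm{Rev}.\tag{1}$$

Let $G=\min(\beta\zeta,M)\,\mathbb I[\beta\zeta>P]$, so that $G\le\min(\beta\zeta,M)\le P+G$. Lemma 1 gives $\mathbb E[G\,\mathbb I_{\mathcal L}]\le\delta(R+\mathbb EG)$. Outside $\mathcal L$ we apply Lemma 2(a), conditionally on the bids. Together with (1), this yields
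$$\mathbb EG=O(R/k),\qquad\mathbb E[G\,\mathbb I_{\mathcal L}]=O(\delta R),\qquad\mathbb E\big[\min(\beta\zeta,M)\,\mathbb I[m\ge k]\big]\le3\delta R.\tag{2}$$

**Step 2: comparing utilities.** Let $O$ contain the advertisers with the $\min(m,k)$ highest values. Put $\tilde b_i=\max(b_i,\beta)\ge v_i$ and
$$\tilde u_i=\mathbb E\big[h(v_i,\tilde b_i,\xi_i,M_i)\mid v_i,b_i\big].$$
We claim that
$$\mathbb E\sum_{i\in O}\tilde u_i\le U+O(\varepsilon)(R+\mathrm{OPT}).\tag{3}$$
If $i\in A$, we compare $\tilde u_i$ with her real utility from the bid $b_i$. Otherwise we compare it with the limit of her real utility as her bid decreases to $\beta$. In both cases the real utility is at most $u_i(v_i)$. Since $u_i\ge0$, we have $\mathbb E\sum_{i\in O}u_i(v_i)\le U$. It remains to bound the errors of the comparison. Checking cases shows that, for $v\le b$ and $y\le y'$,
$$|h(v,b,\xi,y)-h(v,b,\xi,y')|\le\min(b\xi,y')\,\mathbb I[\min(b\xi,y')>y].\tag{4}$$

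*Case 1: $|A\setminus i|\le k-1$.* Then $i$ is admitted. She faces $A\setminus i$ and $\ell_i$ further advertisers whose bids are at most $\beta$, where $\ell_i=(k-1-|A\setminus i|)^+\le(k-m)^+$. By (4), her expected error is at most $\mathbb E[\ell_iZ_i\mid v_i,b_i]$, where
$$Z_i=\min(\tilde b_i\xi_i,\beta\zeta)\,\mathbb I[\min(\tilde b_i\xi_i,\beta\zeta)>M_i].$$
Within $A$, only the highest effective bid can have $Z_i>0$, and $\sum_{i\in A}Z_i\le G$. By (2), the errors of all members of $A$ sum in expectation to at most
$$2\Delta\,\mathbb EG+k\,\mathbb E[G\,\mathbb I_{\mathcal L}]=O(\varepsilon R).$$

For $i\notin A$, the error bound equals the unconditional expectation of $\ell_iZ_i$ with $\tilde b_i$ fixed at $\beta$. Outside $\mathcal L$, Lemma 2(b) applied to $A\setminus i$ bounds it by $O(\Delta R/k^2)$. On $\mathcal L$ it is at most $k\delta\beta\,\mathbb E\min(\zeta,\zeta')\le2k\delta R$, because $\Pr[m\ge2]\ge1/2$. At most $k$ such advertisers lie in $O$, so together they contribute $O(\varepsilon R)$.

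*Case 2: $|A\setminus i|\ge k$.* This event contributes at most $\delta v_i\mu$ to $\tilde u_i$. The expected sum of these terms over $O$ is at most $k\delta\cdot\mathrm{OPT}$. Her real utility is at least minus her payment, and all her opponents lie in $A$. By (1), the payments of members of $A$ total at most $\delta R$ in expectation. By (2), a nonmember's expected payment is at most $3\delta R$, and $O$ has at most $k$ nonmembers. This proves (3).

**Step 3: decoupling.** Draw an independent, primed copy of all values, bids and CTRs. Since $|O'|\le|A'|$, there is an injection $\sigma:O'\to A'$ that fixes $O'\cap A'$ and depends only on the primed values and bids.

Give advertiser $i\in O'$ the CTR $\xi'_{\sigma(i)}$. Set $y_{\sigma(i)}=\tilde b_i'\xi'_{\sigma(i)}$, and set the other coordinates of $y$ to zero. Then $y\le X'$. If $y_{\sigma(i)}>M_{\sigma(i)}$, her realized value equals her payoff $h$ plus $M_{\sigma(i)}$. Otherwise it is at most $y_{\sigma(i)}$. Hence
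$$\max_{i\in O'}v_i'\xi'_{\sigma(i)}\le\sum_{i\in O'}h\big(v_i',\tilde b_i',\xi'_{\sigma(i)},M_{\sigma(i)}\big)+\Phi(X').$$

We now replace $M_{\sigma(i)}$ by $M_i$ in the sum. They differ only if $i\notin A'$ and the largest entry of $X$ has index $i$ or $\sigma(i)$. The pairs $\{i,\sigma(i)\}$ are disjoint, so this affects at most one term. In that term $\tilde b_i'=\beta$ and $\{M_i,M_{\sigma(i)}\}=\{P,M\}$. By (4), the replacement costs at most $\mathbb EG$ in expectation. Lemma 3 and (2) now give
$$\mathbb E\max_{i\in O}v_i\xi_i\le\mathbb E\sum_{i\in O}\tilde u_i+(2+O(1/k))R.\tag{5}$$

**Step 4: $O$ is nearly optimal.** Let $w(\mathbf v)$ be the optimum for values $\mathbf v$. A random $j$-subset of the optimal shortlist contains its best member with probability $j/k$. So for $j\le k$, the $j$ highest values yield at least $(j/k)\,w(\mathbf v)$.

Adding the incentive constraints of two values shows that the higher value receives at least as many expected clicks. A bid that places $i$ in $A$ is admitted with positive probability, so any lower bid receives strictly fewer clicks. Thus, if one value of $i$ bids into $A$, every higher value does. It follows that $v_i$ and $\mathbb I[i\in A]$ are almost surely nondecreasing functions of the single variable $v_i+\mathbb I[i\in A]$. By Lemma 1,
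$$\mathbb E\max_{i\in O}v_i\xi_i\ge\frac{\mathbb E\min(m,k)}k\,\mathrm{OPT}\ge(1-\delta)(1-2\varepsilon)\,\mathrm{OPT}.\tag{6}$$

Combining (1), (3), (5) and (6), we obtain
$$(1-O(\varepsilon))\,\mathrm{OPT}\le U+(2+O(\varepsilon))\,\mathrm{Rev}\le(2+O(\varepsilon))\,W.\qquad\square$$

### 4.3 $O(T^{2/3})$ Regret at Equilibrium

We return to the learning problem of [9], with unknown distributions and bids in $[0,V]$. The distributions need not share a shape. Instead we assume a *monotone hazard rate*: each $S_i(x)=\Pr[c_i>x]$ is continuous and log-concave, with $S_i(0)=1$. This covers the uniform and truncated Gaussian distributions used in the experiments of [9].

We use the score $\phi(D_i)=\int_0^1\min(1,kS_i(x))\,dx$, which is $k$ times the score of [6]. The algorithm is the explore-then-commit rule of [9], with a different exploration schedule.

> **Algorithm 1** (Explore-then-commit with free admission)
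>
> 1. Split the advertisers into $\lceil n/k\rceil$ groups of size at most $k$.
> 2. Shortlist each group for $n_0=\lceil(k^2T/n)^{2/3}(\ln n)^{1/3}\rceil$ rounds.
> 3. Let $\hat\phi_i$ be the score of $i$'s empirical distribution. In all remaining rounds, shortlist the $k$ largest $b_i\hat\phi_i$.

**Theorem 4.** *Let $(\mathbf v,\mathbf b)$ be any random profile, independent of the CTRs, such that $v_i\le b_i\le V$ and $U\ge0$. With $\alpha=1/(2+18/\ln k)$, Algorithm 1 satisfies*
$$\alpha T\cdot\mathrm{OPT}-W=O\big(V(nk\ln n)^{1/3}T^{2/3}\big).$$

Truthful bidding guarantees nonnegative utility. The theorem therefore covers every Nash, Bayes–Nash or coarse correlated equilibrium without underbidding.

*Proof.* Let $L=\ln k$, and define $q_i$ by $S_i(q_i)=1/k$. Log-concavity gives $S_i(x)\ge k^{-x/q_i}$ for $x\le q_i$, and the reverse inequality for $x\ge q_i$. Hence
$$\phi_i=q_i+k\,\mathbb E(c_i-q_i)^+\le q_i(1+1/L),\qquad k\,\mathbb E(c_i-q_i)^+\le\frac{\phi_i}{L+1}.\tag{7}$$

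Condition on the values, the bids and the exploration data, and let $K$ be the committed shortlist. Put
$$\eta=\max_i|\hat\phi_i-\phi_i|,\qquad\theta=\min_{j\in K}b_j\phi_j,\qquad y=\frac{\theta L}{L+1}.$$
By (7), each $j\in K$ has $b_jq_j\ge y$. Thus $\Pr[b_jc_j>x]\ge k^{-x/y}$ for $x\le y$.

We draw two conclusions about the price. First, $\mathbb E\Pi\ge y\Pr[\mathrm{Bin}(k,1/k)\ge2]\ge y/4$, the probability being smallest at $k=2$. Second, $\Pr[\mathrm{Bin}(k,\lambda/k)\le1]\le(1+\lambda)e^{-\lambda/2}$, so substituting $\lambda=k^{1-x/y}$ gives
$$\mathbb E(y-\Pi)^+=\int_0^y\Pr[\Pi\le x]\,dx\le\frac yL\int_1^\infty\frac{1+\lambda}\lambda e^{-\lambda/2}\,d\lambda\le\frac{5y}{2L}.$$

Every $i\notin K$ has $v_i\phi_i\le b_i\phi_i\le\theta'$, where $\theta'=\theta+2V\eta$. By (7), $\mathbb E(v_ic_i-\theta')^+\le\theta'/(k(L+1))$. Every losing member of $K$ has realized value at most $\Pi$. Let $w$ be the expected welfare of one committed round. The optimal shortlist has at most $k$ members outside $K$, so
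$$\begin{aligned}
\mathrm{OPT}&\le w+\mathbb E\max(\Pi,\theta')+\frac{\theta'}{L+1}\\
&\le w+\mathbb E\Pi+\mathbb E(y-\Pi)^++(\theta'-y)+\frac{\theta'}{L+1}\\
&\le w+\mathbb E\Pi+\frac{9y}{2L}+4V\eta\ \le\ w+\Big(1+\frac{18}L\Big)\mathbb E\Pi+4V\eta .
\end{aligned}$$

Sum over the committed rounds, take expectations, and use $\mathrm{Rev}\le W$. The regret is at most $Vn_0\lceil n/k\rceil+4VT\,\mathbb E\eta$. This also holds, trivially, if exploration fills the horizon.

The score is $k$-Lipschitz in the sup norm. The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that $\Pr[\sup_x|\hat S_i(x)-S_i(x)|>z]\le2e^{-2n_0z^2}$, so $\mathbb E\eta=O(k\sqrt{\ln n/n_0})$. Substituting $n_0$ proves the theorem for $T\ge n/k$. For smaller $T$, the trivial bound $VT$ suffices. □

## 5 RELATED WORKS

**Two-stage Ad Auctions.** The closest works are Goel et al. [6], who study which first stages compose truthfully with an auction, and Li et al. [9], whose model and learning algorithm we use. Wang et al. [15] also charge nothing in the first stage, but their advertisers are value maximizers. We know of no earlier equilibrium welfare bound for quasilinear advertisers in this model. The ratio $\frac{e-1}{2e}$ holds for all distributions but needs different payments, whereas our guarantees keep the payments and restrict the distributions. General truthful bandit mechanisms [1, 2] also rely on the freedom to design payments.

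**Auctions with Restricted Entry.** Ye [16] and Quint and Hendricks [12] study shortlisting by nonbinding bids when entry is costly. Sun et al. [13] shortlist by the seller's predictions of values. In our setting a single binding bid governs both stages, and the only cost of entry comes from the bids themselves.

**Price of Anarchy.** Feldman and Shabtai [5] showed how no underbidding and nonnegative utility turn revenue bounds into welfare bounds. Theorem 4 follows their approach. Arguments with independent copies of values or bids are standard for Bayesian equilibria [3, 4], as is concentration around the marginal bid in large auctions [8, 14]. Our market does not become efficient as it grows, because there is still only one winner and one advertiser can account for a constant share of the welfare. Lemma 3 handles such advertisers.

## 6 CONCLUSION

With free admission, insisting on truthfulness costs a factor $n/k$ in the worst case. For CTRs with a common shape, tolerating overbidding costs less than a factor $2$ in pure equilibria, and $2+o(1)$ in Bayes–Nash equilibria without underbidding.

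Several questions remain. We have not determined the exact Bayes–Nash ratio for fixed $k$, or proved that equilibria exist for general priors. Theorems 2 and 3 assume known scores, while Theorem 4 learns them under a tail condition. It would be interesting to learn the scores for arbitrary shapes.

## A PROOFS

*Proof of Proposition 1.* Let $c_1=c_3=1$ and $c_2\sim\mathrm{Bernoulli}(p)$, and put $\kappa=\phi_1/\phi_2$. Take $\mathbf v=(p,\min(1,\kappa),1)$ and $\mathbf b=(1,\kappa,1)$. The three products $b_i\phi_i$ tie, so the shortlist is $\{1,2\}$.

Advertisers 2 and 3 have utility zero. Whenever admitted they face an effective bid of $1$, so they cannot do better.

Advertiser 1 loses her seat by bidding less. If $\kappa\le1$, she always wins and earns $p-p\kappa\ge0$, and bidding more changes nothing. If $\kappa>1$, she wins exactly when $c_2=0$, which is optimal. In both cases $W\le2p$, while $\mathrm{OPT}\ge1$. □

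*Proof of existence and tightness in Theorem 2.* Let $v_1\ge\dots\ge v_n$. For $\theta\ge v_k$, consider the auction in which advertisers $1,\dots,k$ bid $\max(v_j,\theta)$. Let $\psi(\theta)$ be advertiser $k$'s expected payment divided by her expected clicks. The function $\psi$ is continuous, and it is a positive multiple of $\theta$ for $\theta\ge v_1$.

An excluded advertiser must bid at least $\theta$ to enter, and her utility decreases as she bids more. So she cannot profit if her value is at most $\psi(\theta)$.

If $\psi(v_k)\ge v_{k+1}$, truthful bidding is therefore an equilibrium. Otherwise choose $\theta$ with $\psi(\theta)=v_{k+1}$, and let everybody bid $\max(v_j,\theta)$. Members with $v_j\ge\theta$ are truthful. The other members have nonnegative utility, lose their seats by bidding less, and earn less by bidding more. This is an equilibrium.

For tightness, let $m_1$ and $m_2$ be the expected largest and second-largest of $\xi_1,\dots,\xi_k$, and put $\nu=m_2/m_1$. Take $v_1=1$ and $v_2=\dots=v_n=\nu$. Then $\psi(1)=\nu$, so it is an equilibrium for everybody to bid $1$. In this equilibrium,
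$$W=\frac{m_1+(k-1)m_2}k,\qquad\mathrm{OPT}=\mathbb E\max(\xi_1,\nu\xi_2,\dots,\nu\xi_k).$$

Evaluate these expressions at the distribution that equals $1$ with probability $p$ and $\sqrt k\,p$ otherwise. As $p\to0$, we have $m_1\sim(k+\sqrt k)p$, $m_2\sim\sqrt k\,p$ and $\nu\to1/(\sqrt k+1)$. Thus
$$W\sim(\sqrt k+1)p,\qquad\mathrm{OPT}\sim\Big(\sqrt k+1+\frac{k-1}{\sqrt k+1}\Big)p=2\sqrt k\,p .$$
For fixed $p$, both expressions are continuous at this distribution under weak convergence. Shapes satisfying Definition 5 are weakly dense, so they approach the same ratio. □

*Proof of Lemma 2.* (a) Add an advertiser $0$ with bid $\beta$. Then $g(S)$ is the expectation of the new price on the event that $0$ is among the top two.

Take $j$ with $b_j\ge\beta$. Exchanging the CTRs of $0$ and $j$ maps the event "$0$ is in the top two and $j$ is not" into the event "$j$ is in the top two and $0$ is not". The exchange does not lower the price. So the expectation of the new price on the event that $j$ is among the top two is at least $g(S)$.

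Summing over these $m+1$ advertisers gives $(m+1)g(S)\le2r(S\cup\{\beta\})$. The second bound follows from $r(S\cup\{\beta\})\le r(S)+g(S)$.

(b) Take two advertisers with bids at least $\beta$, and replace their CTRs by $\zeta,\zeta'$. This does not change the law of the auction. If $\beta\min(\zeta,\zeta')>M$, they become the top two and the price is at least $\beta\min(\zeta,\zeta')$. So the left side is at most the expectation of $P$ on the event that this pair is the top two. Now sum over the $\binom m2$ pairs. □

*Proof of Lemma 3.* When $y_i$ crosses $M_i$, the sum gains $M_i$ and the maximum loses at most $M_i$. So $\Phi$ is nondecreasing.

In each term of the sum, replacing $X_i'$ by $X_i$ preserves the expectation. Since $\sum_iM_i\mathbb I[X_i>M_i]=P$ almost surely, the sum has expectation $\mathbb EP$.

For the maximum, fix $x>0$. It exceeds $x$ exactly on the event
$$\mathcal E=\{\exists\,i\ne j:\ x<X_i'\le X_j\}.$$
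It suffices to show that $\Pr[\neg\mathcal E]\ge\Pr[P\le x]$ and integrate over $x$.

Condition on the unordered pairs $\{X_i,X_i'\}$, whose orientations are independent fair coins. Call an entry *large* if it exceeds $x$. Almost surely the large entries are distinct. Let $s$ pairs have exactly one large entry, and let $d$ pairs have two. Call an orientation of these $s+d$ pairs *sorted* if every large entry of $X$ is below every large entry of $X'$. Sorted orientations avoid $\mathcal E$.

*Case 1: $d\ge2$.* Then $P>x$ always, and there is nothing to prove.

*Case 2: $d=0$.* Exactly $s+1$ orientations give $P\le x$, and exactly $s+1$ are sorted.

*Case 3: $d=1$.* Exactly two orientations give $P\le x$. Let $a<a'$ be the entries of the pair with two large entries. Any cut between $a$ and $a'$ gives a sorted orientation, by sending the large entries below the cut to $X$ and those above it to $X'$. If another large entry lies between $a$ and $a'$, this produces at least two orientations. Otherwise it produces one, and exchanging $a$ and $a'$ gives a second orientation that avoids $\mathcal E$, because $\mathcal E$ requires $i\ne j$. □

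*Proof of the bound $1/33$ in Theorem 3.* Let $\theta$ be the $k$-th highest bid, and let $\beta>0$ be a median of $\theta$. Let $J_i$ be the $k-1$ highest bidders other than $i$, with two highest effective bids $H_i\ge Q_i$. They are all admitted, so $Q_i\le\Pi$.

Put $f_i(v)=\mathbb E(v\xi_i-Q_i)^+$, and let $O$ now hold the $k$ highest values. For an independent primed copy, $\max_{i\in O'}v_i'\xi_i'\le\Pi+\sum_{i\in O'}(v_i'\xi_i'-Q_i)^+$. Hence
$$\mathrm{OPT}\le\mathrm{Rev}+\mathbb E\sum_{i\in O}f_i(v_i).\tag{8}$$

Let $\mathcal D_i$ be the event that the $k$-th highest bid among the others is at most $\beta$. It has probability at least $1/2$. Both $\mathbb I_{\mathcal D_i}$ and $\mathbb E[(v\xi_i-Q_i)^+\mid\mathbf b_{-i}]$ are nonincreasing in $\mathbf b_{-i}$. By Lemma 1,
$$f_i(v)\le2\,\mathbb E\big[\mathbb I_{\mathcal D_i}(v\xi_i-Q_i)^+\big].$$

*Values above $\beta$.* Such an advertiser is admitted on $\mathcal D_i$. Among admitted advertisers, $(v_i\xi_i-Q_i)^+$ is at most the realized value for the winner, at most $\Pi$ for the runner-up, and zero for the rest. So these values contribute at most $2(W_{\rm high}+\mathrm{Rev})$ to (8), where $W_{\rm high}$ is the welfare they generate.

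*Values at most $\beta$.* Checking cases gives
$$(v\xi_i-Q_i)^+\le h(v,\beta,\xi_i,H_i)+\min(\beta\xi_i,H_i)\,\mathbb I[\beta\xi_i>Q_i].$$
Letting a deviating bid decrease to $\beta$ therefore shows that $f_i(v)\le2u_i(v)+2\,\mathbb Eg(J_i)$.

Let $N_i$ count the bids in $J_i$ that are at least $\beta$. Let $r^*$ be the value of $r$ on the $k-1$ highest bids overall, together with one extra bid $\beta$. It is nondecreasing in $\mathbf b$, and it is at most $\mathbb E[\Pi\mid\mathbf b]$ when $\theta\ge\beta$. Lemma 1 gives $\mathbb Er^*\le2\,\mathrm{Rev}$. Lemma 2(a), and Lemma 1 again, then give
$$\mathbb Eg(J_i)\le\mathbb E\frac{2r^*}{N_i+1}\le4\,\mathrm{Rev}\cdot\mathbb E\frac1{N_i+1}.$$

Here $N_i=\min(k-1,N)$, where $N$ is a sum of independent Bernoulli variables with $\Pr[N\ge k-1]\ge1/2$. Hence $\mathbb EN\ge(k-1)/2$, and
$$\mathbb E\frac1{N+1}=\int_0^1\mathbb Ez^N\,dz\le\int_0^1e^{-(1-z)\mathbb EN}\,dz\le\frac2{k-1}.$$
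Thus
$$k\,\mathbb E\frac1{N_i+1}\le\min\Big\{1+\frac{2k}{k-1},\ \frac{k+1}2\Big\}\le\frac72 .$$
These values therefore contribute at most $2U_{\rm low}+28\,\mathrm{Rev}$ to (8), where $U_{\rm low}$ is their expected utility.

Since $W_{\rm high}+U_{\rm low}\le W$, inequality (8) gives $\mathrm{OPT}\le2W+31\,\mathrm{Rev}\le33W$. □
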